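# An $\frac87$-approximation for subcubic 2EC and the exact integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem 2EC of finding a 2-edge-connected spanning subgraph with as few edges as possible in an unweighted bridgeless subcubic multigraph. We give a deterministic polynomial-time algorithm which, for such a graph $G$ on $n\ge 2$ nodes, returns a solution with at most $\frac17(4n+4\,OPT_{LP}(G)-2)$ edges, where $OPT_{LP}(G)\geq n$ is the value of the standard linear programming relaxation. This is an $\frac87$-approximation for subcubic 2EC. It improves on the $\frac54$-approximation of Boyd, Fu and Sun, and on the ratio $\frac{59}{48}+\varepsilon$ that these graphs inherit from the general problem. It also matches the lower bound of Boyd, Fu and Sun, so the integrality gap for subcubic bridgeless graphs is exactly $\frac87$. Our bound holds with equality for infinitely many graphs.

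*Keywords:* minimum 2-edge-connected subgraph problem, approximation algorithm, integrality gap, subcubic graphs, obliged edges

## 1. Introduction

A multigraph is *2-edge-connected*, or *bridgeless*, if it is connected and deleting one edge cannot disconnect it. For such a multigraph $G=(V,E)$ with $n=|V|$, the problem $2EC(G)$ asks for a smallest set $J\subseteq E$ such that $(V,J)$ is 2-edge-connected. It models the design of a network that must tolerate one link failure. The problem is MAX SNP-hard already for *subcubic* graphs, those of maximum degree at most 3 [1].

The usual lower bound for $2EC(G)$ is the value $OPT_{LP}(G)$ of its linear programming (LP) relaxation. The *integrality gap* of a class of graphs is the supremum, over the class, of the ratio between the optimum and this bound. The main theorem of Boyd, Fu and Sun [2] gives a solution with $|J|\le\frac54 OPT_{LP}(G)-\frac12$ for subcubic bridgeless multigraphs. They also construct subcubic graphs whose ratio tends to $\frac87$.

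In this paper we close the interval between these two bounds. For every subcubic bridgeless multigraph with $n\geq2$, we find in polynomial time a solution with
$$|J|\ \le\ \frac{4n+4\,OPT_{LP}(G)-2}{7}\ \le\ \frac87\,OPT_{LP}(G)-\frac27 .$$
The algorithm is combinatorial, and the LP appears only in its analysis.

In Section 2 we introduce our main tool, a family of paths that we call a *guard*, and show that it can be maintained under two reductions of cubic graphs. In Section 3 we use guards to delete many edges from a prescribed edge set of a 3-edge-connected cubic graph. Section 4 relates guards to the LP and extends the result to cubic bridgeless graphs with obliged edges. Section 5 contains the $\frac87$-approximation algorithm. In Section 6 we show that its guarantee is attained, and so determine the integrality gap.

### 1.1. Literature review on $2EC(G)$

For general graphs, Khuller and Vishkin [3] obtained the ratio $\frac32$, and Cheriyan, Sebő and Szigeti [4] obtained $\frac{17}{12}$. Sebő and Vygen [5] proved the ratio $\frac43$ relative to the LP. Relative to the integer optimum, Garg, Grandoni and Jabal Ameli [6] went below $\frac43$, Bosch-Calvo et al. [7] reached $\frac54$, and Hommelsheim, Lindermayr and Liu [8] went slightly below $\frac54$. The best ratio we know of in the literature is $\frac{59}{48}+\varepsilon\approx1.229$. It is due to Jabal Ameli [9], and uses an approximation scheme of Noguchi and Terao for restricted 2-matchings.

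For subcubic graphs, Csaba, Karpinski and Krysta [1] gave the ratio $\frac54+\varepsilon$, which was improved to $\frac54$ in [2]. More is known when the graph is cubic and 3-edge-connected. Here Boyd, Iwata and Takazawa [10] gave a $\frac65$-approximation, and Takazawa [11] gave a $\frac76$-approximation for the bipartite case. Legault [12] proved that a solution with at most $\frac76n$ edges always exists, by an argument that does not run in polynomial time. Removable matchings in cubic graphs are also the subject of the recent preprint [13]. Its full text was not available to us, and we claim no novelty for what our results imply about cubic graphs in terms of $n$ alone.

Several of our ingredients come from this work. Obliged edges, the splitting of 2-edge cuts and the treatment of nodes of degree 2 are taken from [2]. The two reductions in Section 2 are deleting an edge and suppressing its ends, and contracting the shores of a 3-edge cut. Boyd and Legault [14] used them to build convex combinations of 2-edge-connected subgraphs; see also [12, 15]. What we add is the guard, the rule for choosing the deleted edge, and a polynomial-time way of reconciling the two sides of a 3-edge cut.

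### 1.2. Notation and background

All graphs are loopless multigraphs with at least two nodes, and two parallel edges form a cycle. A graph is *cubic* if all degrees equal 3. For $\emptyset\subset S\subset V$, the cut $\delta(S)$ consists of the edges with exactly one end in $S$. It is *proper* if both $S$ and $V\setminus S$ have at least two nodes. We write $G[S]$ for the subgraph induced by $S$, and $x(A)$ for $\sum_{e\in A}x_e$.

The relaxation $LP(G)$ is
$$
\begin{array}{lll}
\text{minimize} & x(E)\\
\text{subject to} & x(\delta(S))\ge 2 & \text{for all } \emptyset\subset S\subset V,\\
& 0\le x_e\le 1 & \text{for all } e\in E.
\end{array}
$$
Its optimal value is $OPT_{LP}(G)$, and the optimal value of $2EC(G)$ is $OPT(G)$. Summing the constraints for single nodes gives $n\le OPT_{LP}(G)\le OPT(G)$.

A set $M\subseteq E$ is *removable* if $G-M$ is 2-edge-connected. Subsets of removable sets are removable. In a cubic graph, every removable set is a matching.

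### 1.3. Problem $2EC(G)$ with obliged edges

Following [2], let $\Omega\subseteq E$ be a set of *obliged* edges. The problem $2EC(G,\Omega)$ is $2EC(G)$ with the extra requirement $\Omega\subseteq J$. Its relaxation $LP(G,\Omega)$ has the extra constraints $x_e=1$ for $e\in\Omega$, and has optimal value $OPT_{LP}(G,\Omega)$.

The edges of $F=E\setminus\Omega$ are called *free*. Thus $2EC(G,\Omega)$ asks for a largest removable subset of $F$. To *oblige* an edge is to move it from $F$ to $\Omega$. A *free end* is a pair $(v,e)$ in which $e$ is a free edge incident with $v$. We let $f(v)$ denote the number of free edges at $v$.

## 2. Using paths of obliged edges to control reductions

Let $G$ be subcubic, with free edge set $F$ and obliged edge set $\Omega$. Consider a family $\mathcal P$ of node-disjoint paths in $(V,\Omega)$. Paths with a single node are allowed and are called *trivial*; the node is then the end of its path. A node is *covered* if it lies on a path of $\mathcal P$. The components obtained from $(V,\Omega)$ by deleting all covered nodes are the *bare components*.

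We call $\mathcal P$ a **guard** for $(G,F)$ if $\mathcal P\neq\emptyset$ and every bare component contains at most one free end. For example, a family that covers all nodes is a guard. We define
$$\varphi(F,\mathcal P)=3|F|-2|\mathcal P|+2 .$$
When $G$ is cubic and 3-edge-connected, we will find a removable set $M\subseteq F$ with $7|M|\ge\varphi(F,\mathcal P)$. The guard we start from covers every node. Uncovered nodes are needed for the induction.

**Lemma 1.** *Let $\mathcal P$ be a guard for $(G,F)$, where $G$ is subcubic.*

1. *A node $v$ with $f(v)\ge2$ is an end of a path of $\mathcal P$. If $f(v)=3$, this path is trivial.*
2. *If $G$ is 3-edge-connected and some node $v$ has $f(v)=3$, then $|\mathcal P|\ge2$.*
3. *The family $\mathcal P$ remains a guard when a free edge is deleted or obliged.*

*Proof.* A node with $f(v)\ge2$ cannot lie in a bare component, and it has at most $3-f(v)$ obliged edges. This gives (1).

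For (2), the node $v$ is a component of $(V,\Omega)$ by itself. Any other component is left by at least three edges, all free. It is therefore not bare, and so it contains a second path of $\mathcal P$.

For (3), deleting a free edge only removes free ends. Obliging a free edge changes the bare components only if both its ends are uncovered. In that case it joins two bare components whose only free ends were its own, and the union has no free end. □

**Lemma 2.** *Let $\mathcal P$ be a guard, and let $w$ be a node of degree 2 whose edges $wa$ and $wb$ are obliged, with $a\ne b$. Suppress $w$, that is, replace it and its edges by an obliged edge $ab$. The resulting graph has a guard with at most $|\mathcal P|$ paths.*

*Proof.* If $w$ is uncovered, keep $\mathcal P$. No two bare components are merged.

If $w$ is an inner node of a path, let that path use $ab$. If $w$ is an end of a nontrivial path, remove it from the path. If $w$ is a trivial path, discard it, and add the trivial path $a$ if neither $a$ nor $b$ is covered. In these three cases $ab$ has a covered end. Hence the family is nonempty, and each new bare component is contained in an old one. □

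For the remainder of this section, $G$ is a 3-edge-connected cubic graph with $n\ge6$. Such a graph is simple.

### 2.1. Graphs with no proper 3-edge cut

Suppose $G$ has no proper 3-edge cut. Then $G$ has no triangle. For a free edge $e=uv$, let $a,b$ be the other neighbours of $u$, and let $c,d$ be those of $v$. These six nodes are distinct.

Oblige all free edges adjacent to $e$, delete $e$, and suppress $u$ and $v$. Call the resulting cubic graph $G_e$ and its set of free edges $F_e$. The new edges $ab$ and $cd$ are obliged, and
$$|F|-|F_e|=f(u)+f(v)-1. \tag{1}$$

**Lemma 3.** *The graph $G_e$ is 3-edge-connected. If $M'\subseteq F_e$ is removable in $G_e$, then $M'\cup\{e\}$ is removable in $G$.*

*Proof.* Suppose $G_e$ has a cut with at most two edges. Place $u$ on the side of $a$, and $v$ on the side of $c$. This gives a cut of $G$ with at most two edges other than $e$. It must therefore be a 3-edge cut containing $e$. It separates $\{u,a\}$ from $\{v,c\}$, so it is proper, a contradiction.

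The second statement holds because $G-M'-e$ is a subdivision of $G_e-M'$. □

**Lemma 4.** *Suppose $G$ has no proper 3-edge cut, $F\ne\emptyset$, and $\mathcal P$ is a guard for $(G,F)$. We can find in polynomial time an edge $e\in F$ and a guard $\mathcal P'$ for $(G_e,F_e)$ such that*
$$\varphi(F,\mathcal P)\le\varphi(F_e,\mathcal P')+7 .$$

*Proof.* By Lemma 1(3), $\mathcal P$ is still a guard after we oblige the edges adjacent to $e=uv$ and delete $e$. At that point we will reduce the number of paths by some $g\ge0$. We then suppress $u$ and $v$ using Lemma 2. By (1), it suffices to arrange that
$$3\bigl(f(u)+f(v)-1\bigr)-2g\le7. \tag{2}$$
Throughout the proof, $f$ refers to the original set $F$.

**Case (a):** *Some node $u$ has $f(u)=1$.* Let $e=uv$ be its free edge. If $f(v)\le2$, then (2) holds with $g=0$.

If $f(v)=3$, discard the trivial path $v$. The family stays nonempty by Lemma 1(2). The new bare component containing $v$ consists of $v$ and the old bare components, if any, that contain $c$ or $d$. The only free ends of those components belonged to $vc$ and $vd$, which are now obliged. So we have a guard, with $g=1$, and the left side of (2) is 7.

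In the remaining cases no node has $f=1$. By Lemma 1(1), both ends of every free edge are then ends of paths of $\mathcal P$. If a newly obliged edge joins ends of two different paths, we may concatenate them along it. This saves one path and does not change the set of covered nodes.

**Case (b):** *No node has $f=1$, and some free edge $uv$ has $f(u)=f(v)=2$.* Let $ub$ be the other free edge at $u$. If $b$ and $u$ lie on different paths, take $e=uv$ and concatenate along $ub$.

Otherwise $u$ and $b$ are the two ends of one path. Then $f(b)=2$, and $v$ lies on a different path. Take $e=ub$ and concatenate along $uv$.

In both situations each end of $e$ has $f=2$ and $g=1$, so the left side of (2) is 7.

**Case (c):** *Cases (a) and (b) do not apply, and some node $u$ has $f(u)=2$.* Let $uv$ and $ub$ be its free edges. Then $f(v)=f(b)=3$, so $v$ and $b$ are trivial paths. Let $c,d$ be the other neighbours of $v$.

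We may assume that $c$ and $d$ lie on different paths. Indeed, suppose they are the two ends of one path. Then $f(c)=2$, and $u$ lies on a different path from $d$. So the assumption holds once we let $c$ play the role of $u$ and redefine $b$ accordingly.

Take $e=uv$ and concatenate along $vc$ and $vd$, which saves two paths. As $G$ has no triangle, $b\notin\{c,d\}$. Hence $b$ is still a trivial path, and $u$ is still an end of a path. Concatenating along $ub$ gives $g=3$, and the left side of (2) is 6.

**Case (d):** *Every node has $f=0$ or $f=3$.* Since $G$ is connected and $F\neq\emptyset$, all edges are free and all nodes are trivial paths. Take any edge $e=uv$, and form the paths $aub$ and $cvd$. Then $g=4$, and the left side of (2) is 7. □

### 2.2. Graphs with a proper 3-edge cut

Now let $C=\delta(S_1)$ be a proper 3-edge cut, and let $S_2=V\setminus S_1$. For $i=1,2$, obtain $G_i$ from $G$ by contracting $S_{3-i}$ to a node $r_i$. We regard the edges of $C$ as belonging to both graphs. Each $G_i$ is cubic and 3-edge-connected, and has at least 4 and fewer than $n$ nodes.

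**Lemma 5.** *Let $M\subseteq E$. If $M\cap E(G_i)$ is removable in $G_i$ for $i=1,2$, then $M$ is removable in $G$.*

*Proof.* Let $H=G-M$, and let $H_i$ be its contraction in $G_i$. Each component of $H[S_i]$ is joined to $r_i$ by at least two edges of $H_i$, and $r_i$ has degree at most 3. So $H[S_1]$ and $H[S_2]$ are connected, and so is $H$.

Every edge of $H$ lies on a cycle of some $H_i$. If this cycle passes through $r_i$, replace $r_i$ by a path in $H[S_{3-i}]$. Thus every edge of $H$ lies on a cycle of $H$. □

In the next lemma each free edge of $C$ stays free on one side and becomes obliged on the other. It is important that the side may be chosen arbitrarily.

**Lemma 6.** *Let $\mathcal P$ be a guard for $(G,F)$, and partition $F$ into sets $F_1\subseteq E(G_1)$ and $F_2\subseteq E(G_2)$. We can find in polynomial time guards $\mathcal P_i$ for $(G_i,F_i)$ with $|\mathcal P_1|+|\mathcal P_2|\le|\mathcal P|+1$. Consequently,*
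$$\varphi(F_1,\mathcal P_1)+\varphi(F_2,\mathcal P_2)\ge\varphi(F,\mathcal P). \tag{3}$$

*Proof.* Inequality (3) follows from the bound on the number of paths and the definition of $\varphi$.

Let $U$ be the set of covered nodes and $L$ the set of edges on the paths of $\mathcal P$, so that $|\mathcal P|=|U|-|L|$. The family $\mathcal P_i$ will cover $U\cap S_i$ and possibly $r_i$. A bare component of $G_i$ that avoids $r_i$ then lies inside a bare component of $G$, and each of its free ends is a free end in $G$. So we only need to check that $\mathcal P_i$ is nonempty and, when $r_i$ is uncovered, that the bare component of $r_i$ has at most one free end. Let $t=|L\cap C|$.

**Case (a):** *$t\ge1$.* We cover both $r_1$ and $r_2$. Consider the graph with node set $(U\cap S_i)\cup\{r_i\}$ and edge set $L_i=L\cap E(G_i)$. Its cycles all pass through $r_i$, and no other node has degree greater than 2. We claim that deleting at most $t-1$ edges in total turns both graphs into unions of node-disjoint paths.

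- If $t=1$, no deletion is needed.
- If $t=2$, at most one of the two graphs has a cycle, since otherwise $L$ would contain one. One deletion suffices.
- If $t=3$, each component of $L$ restricted to $S_i$ is a subpath of a path of $\mathcal P$, so it meets at most two edges of $C$. Hence at most one pair of edges at $r_i$ lies on a cycle of $L_i$. For each $i$, delete one edge at $r_i$, taking it from this pair if there is one.

Since $|L_1|+|L_2|=|L|+t$, the total number of paths is at most
$$(|U|+2)-(|L|+t)+(t-1)=|\mathcal P|+1 .$$

**Case (b):** *$t=0$, and $U$ meets both $S_1$ and $S_2$.* Start with the paths of $\mathcal P$ on their respective sides, leaving $r_1$ and $r_2$ uncovered. Let $K_i$ be the bare component of $r_i$ in $G_i$. We assign an edge of $C$ to each free end in $K_1$ or $K_2$, and show that no edge is assigned twice.

To a free end $(r_i,h)$ assign $h$, which lies in $F\cap C$. As $F_1$ and $F_2$ are disjoint, these assignments are distinct.

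For a free end $(w,e)$ of $K_i$ with $w\in S_i$, choose a path in $K_i$ from $w$ to $r_i$, and assign its last edge $h=w'r_i$. The nodes $w$ and $w'$ lie in one bare component of $G$. Also $h\ne e$, because $h$ is obliged in $G_i$ and $e$ is free there. If $h$ were in $F$, that bare component would contain the two free ends $(w,e)$ and $(w',h)$. Hence $h\in\Omega\cap C$.

Finally, suppose two free ends were assigned the same edge $h\in\Omega\cap C$. If they are on the same side, both are joined to the same end of $h$ through uncovered nodes and obliged edges. If they are on opposite sides, both ends of the obliged edge $h$ are uncovered. Either way they lie in one bare component of $G$, which is impossible.

So $K_1$ and $K_2$ have at most three free ends together, and one of them, say $K_1$, has at most one. Add the trivial path $r_2$ on the other side. Both families are now guards, and they have $|\mathcal P|+1$ paths in total.

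**Case (c):** *$U$ misses one side, say $S_1$.* Let $X$ be a component of the subgraph formed by $S_1$ and the obliged edges of $G[S_1]$. It has at most one free end, and at least three edges of $G$ leave it. So at least two obliged edges leave $X$, and these must belong to $C$. As $|C|=3$, there is only one such component.

Thus $S_1$ lies inside a single bare component of $G$. After contracting $S_1$, the family $\mathcal P$ is therefore a guard for $(G_2,F\cap E(G_2))$. By Lemma 1(3) it is a guard for $(G_2,F_2)$. Take $\mathcal P_2=\mathcal P$, and let $\mathcal P_1$ consist of the trivial path $r_1$. □

## 3. An algorithm for removing edges from 3-edge-connected cubic graphs

We now combine the two reductions. At a 3-edge cut, the solutions for the two sides must agree on the cut. We achieve this by solving the smaller side for each way of dividing the free edges of the cut, and then solving the larger side once.

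**Algorithm Remove$(G,F,\mathcal P)$:**

**Input:** A 3-edge-connected cubic multigraph $G=(V,E)$, a set $F\subseteq E$, and a guard $\mathcal P$ for $(G,F)$.

**Output:** A removable set $M\subseteq F$.

**Case (a):** {Base Case} $F=\emptyset$ or $n\le4$. Return a largest matching contained in $F$.

**Case (b):** {Edge Step} Case (a) does not apply, and $G$ has no proper 3-edge cut. Find $e$ and $\mathcal P'$ by Lemma 4. Return $\{e\}\cup\mathrm{Remove}(G_e,F_e,\mathcal P')$.

**Case (c):** {Cut Step} Case (a) does not apply, and $G$ has a proper 3-edge cut $C=\delta(S_1)$. Name the sides so that $|S_1|\le|S_2|$, and let $D=F\cap C$.

1. For each $A\subseteq D$, let $F_1^A=(F\cap E(G[S_1]))\cup A$ and $F_2^A=F\setminus F_1^A$. Find guards $\mathcal P_1^A,\mathcal P_2^A$ by Lemma 6, and compute $M_A=\mathrm{Remove}(G_1,F_1^A,\mathcal P_1^A)$.
2. Let $k=\max_A|M_A\setminus D|$, and call $A$ *best* if $|M_A\setminus D|=k$. Let $B$ be the set of edges of $D$ that belong to $M_A$ for some best $A$. Put $A^*=D\setminus B$.
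3. Compute $N=\mathrm{Remove}(G_2,F_2^{A^*},\mathcal P_2^{A^*})$.
4. Choose a best $A$ with $N\cap C\subseteq M_A$. Return $(M_A\setminus D)\cup N$.

**Theorem 1.** *Let $G$ be a 3-edge-connected cubic multigraph, let $F\subseteq E$, and let $\mathcal P$ be a guard for $(G,F)$. Algorithm Remove runs in polynomial time and returns a removable set $M\subseteq F$ with*
$$7|M|\ \ge\ 3|F|-2|\mathcal P|+2 .$$

*Proof.* We prove correctness by induction on $n$, writing $\varphi$ for $\varphi(F,\mathcal P)$.

**Case (a).** If $F=\emptyset$, then $\varphi\le0$ because $\mathcal P\neq\emptyset$. Otherwise $G$ is $K_4$ or consists of three parallel edges. In both graphs every matching is removable.

Suppose first that $|M|=2$, so that $G=K_4$. If $|F|\le4$, then $\varphi\le12$. If $|F|=5$, some node has $f=3$, so $|\mathcal P|\ge2$ by Lemma 1(2) and $\varphi\le13$. If $|F|=6$, then $|\mathcal P|=4$ and $\varphi=12$. In all three cases $\varphi\le14$.

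Suppose next that $|M|=1$. Then the free edges pairwise meet, so $|F|\le3$. If $|F|\le2$, then $\varphi\le6$. If $|F|=3$, either some node has $f=3$, or $F$ is a triangle and its three nodes are all ends of paths. By Lemma 1, $|\mathcal P|\ge2$ in both situations, and so $\varphi\le7$.

**Case (b).** By Lemma 3, the recursive call is valid and the returned set is removable. By induction and Lemma 4, $7|M|\ge7+\varphi(F_e,\mathcal P')\ge\varphi$.

**Case (c).** The set $N$ is a matching of $G_2$, and $F_2^{A^*}\cap C=B$. So $N\cap C$ is empty or is a single edge of $B$, and the choice in Step 4 is possible. The returned set $M$ satisfies $M\cap E(G_1)\subseteq M_A$ and $M\cap E(G_2)=N$. It is removable by Lemma 5, and $|M|=k+|N|$.

We claim that $|M_{A^*}|\le k$. This is clear if $M_{A^*}$ avoids $D$. Otherwise, being a matching of $G_1$, it contains exactly one edge of $D$. This edge lies in $A^*$ and hence not in $B$. So $A^*$ is not best, which gives $|M_{A^*}\setminus D|\le k-1$ and proves the claim. By induction and (3),
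$$7|M|\ \ge\ 7|M_{A^*}|+7|N|\ \ge\ \varphi(F_1^{A^*},\mathcal P_1^{A^*})+\varphi(F_2^{A^*},\mathcal P_2^{A^*})\ \ge\ \varphi .$$

**Running time.** A proper 3-edge cut can be found by examining all triples of edges. So each call takes polynomial time apart from its recursive calls. Put $s=n-2$. We show by induction that for $n\ge4$ there are at most $s^4$ calls in total.

Case (a) uses one call, and Case (b) uses at most $1+(s-2)^4\le s^4$. In Case (c), let $s_i=|V(G_i)|-2$. Then $s_1+s_2=s$ and $2\le s_1\le s_2$. As $|D|\le 3$, the number of calls is at most
$$1+8s_1^4+s_2^4\ \le\ 15s_1^4+s_2^4\ \le\ (s_1+s_2)^4 . \qquad □$$

## 4. An algorithm for $2EC(G,\Omega)$ for cubic bridgeless graphs

To apply Theorem 1 we need a guard with few paths. The next lemma shows that the obliged edges can be arranged into paths with a loss that the LP pays for.

**Lemma 7.** *Let $G$ be a cubic bridgeless multigraph, and suppose that $\Omega\subseteq E$ is not the edge set of a Hamiltonian cycle. We can find in polynomial time a family $\mathcal P$ of node-disjoint paths in $(V,\Omega)$ that covers $V$ and satisfies*
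$$|\mathcal P|\le 2\,OPT_{LP}(G,\Omega)-n-|\Omega| .$$

*Proof.* Let $p$ be the number of nodes of degree 3 in $(V,\Omega)$, and let $q$ be the number of its components that are cycles. Delete one edge from each of these cycles.

Every other component with an edge has nodes of odd degree. By Euler's theorem, its edges can be split into trails so that each node of odd degree occurs exactly once as an end of a trail, and no other node is an end. At each node of degree 3, delete the edge with which a trail ends there. Any two remaining edges at a node are now consecutive on a trail at that node. A cycle of remaining edges would be a trail without ends, so there is none.

We have deleted at most $p+q$ edges, and what remains is a family $\mathcal P$ of node-disjoint paths covering $V$. Hence
$$|\mathcal P|\le n-|\Omega|+p+q. \tag{4}$$

Let $x$ be optimal for $LP(G,\Omega)$. Every node has $x(\delta(v))\ge2$, and the $p$ nodes above have $x(\delta(v))=3$. If $X$ is the node set of one of the $q$ cycles, then $X\ne V$ by assumption. Therefore
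$$\sum_{v\in X}x(\delta(v))\ge2|X|+x(\delta(X))\ge2|X|+2 .$$
These cycles are disjoint and contain none of the $p$ nodes. Summing over $V$ gives $2x(E)\ge2n+p+2q$. Thus $p+q\le 2x(E)-2n$, and the lemma follows from (4). □

The recursive step of the next algorithm is that of [2].

**Algorithm Cubic$(G,\Omega)$:**

**Input:** A cubic bridgeless multigraph $G=(V,E)$ and a set $\Omega\subseteq E$.

**Output:** A 2-edge-connected spanning subgraph $(V,J)$ with $\Omega\subseteq J$.

**Case (a):** {Base Case} $G$ is 3-edge-connected. If $\Omega$ is a Hamiltonian cycle, return $J=\Omega$. Otherwise find $\mathcal P$ by Lemma 7, compute $M=\mathrm{Remove}(G,E\setminus\Omega,\mathcal P)$, and return $J=E\setminus M$.

**Case (b):** {Recursive Step} $G$ has a cut $\delta(S)=\{uv,u'v'\}$ with $u,u'\in S$.

1. Form $G_1$ by adding a new edge $uu'$ to $G[S]$, and form $G_2$ by adding a new edge $vv'$ to $G[V\setminus S]$.
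2. Let $\Omega_i$ consist of the new edge of $G_i$ and the edges of $\Omega$ in $G_i$. Compute solutions $J_i$ for $(G_i,\Omega_i)$ recursively.
3. Return the set $J$ obtained from $J_1\cup J_2$ by replacing the two new edges with $uv$ and $u'v'$.

**Theorem 2.** *For a cubic bridgeless multigraph $G$ and any $\Omega\subseteq E$, Algorithm Cubic returns in polynomial time a 2-edge-connected spanning subgraph $(V,J)$ with $\Omega\subseteq J$ and*
$$7|J|\le4n+4\,OPT_{LP}(G,\Omega)+|\Omega|-2 .$$

*Proof.* We use induction on $n$.

**Case (a).** If $\Omega$ is a Hamiltonian cycle, then $|J|=n$, and the right side is at least $9n-2\ge7n$. Otherwise $\mathcal P$ is a guard, since it covers $V$. Using $|E|=\frac32n$, then Theorem 1, and then Lemma 7,
$$
\begin{aligned}
7|J|&\le\tfrac{21}2n-3\left(\tfrac32n-|\Omega|\right)+2|\mathcal P|-2\\
&=6n+3|\Omega|+2|\mathcal P|-2\\
&\le4n+4\,OPT_{LP}(G,\Omega)+|\Omega|-2 .
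\end{aligned}
$$

**Case (b).** We have $u\ne u'$, since otherwise the third edge at $u$ would be a bridge. Likewise $v\ne v'$. So $G_1$ and $G_2$ are loopless and cubic.

Every cut of $G_1$ has a shore $X$ with $u'\notin X$. This cut equals the cut $\delta(X)$ of $G$, with $uv$ replaced by $uu'$ if $u\in X$. Hence $G_1$ is bridgeless, and by symmetry so is $G_2$.

An optimal solution $x$ of $LP(G,\Omega)$ has $x_{uv}=x_{u'v'}=1$. By the same correspondence of cuts, restricting $x$ to each side and giving the new edges value 1 yields feasible solutions for both smaller relaxations. Therefore
$$OPT_{LP}(G_1,\Omega_1)+OPT_{LP}(G_2,\Omega_2)\le OPT_{LP}(G,\Omega).$$

Each $J_i$ is connected without its new edge. A cycle through the new edge on one side can thus be completed through $uv$, $u'v'$ and a path on the other side. It follows that $(V,J)$ is 2-edge-connected, and clearly $\Omega\subseteq J$. Since $|J|=|J_1|+|J_2|$ and $|\Omega_1|+|\Omega_2|\le|\Omega|+2$, induction gives
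$$7|J|\le4n+4\,OPT_{LP}(G,\Omega)+(|\Omega|+2)-4 .$$

Each recursive step partitions the node set, so there are fewer than $n$ calls in total. The running time is polynomial by Theorem 1. □

## 5. An $\frac87$-approximation algorithm for $2EC(G)$ for subcubic bridgeless graphs

As in [2], we pass from subcubic to cubic graphs by turning paths through nodes of degree 2 into obliged edges.

**Algorithm Approx 8_7:**

**Input:** A subcubic bridgeless multigraph $G=(V,E)$.

**Output:** A 2-edge-connected spanning subgraph $(V,J)$ of $G$.

1. If $G$ is a cycle, return $J=E$.
2. Otherwise $G$ is a subdivision of a cubic bridgeless multigraph $G'$. (A loop in $G'$ would force a bridge.) Let $\Omega'$ be the set of edges of $G'$ that are subdivided in $G$.
3. Apply Algorithm Cubic to $(G',\Omega')$, obtaining $J'$.
4. Replace each edge of $\Omega'$ in $J'$ by its path in $G$, and return the resulting set $J$.

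**Theorem 3.** *For every subcubic bridgeless multigraph $G$ on $n\ge2$ nodes, Algorithm Approx 8_7 returns in polynomial time a 2-edge-connected spanning subgraph $(V,J)$ with*
$$|J|\ \le\ \frac{4n+4\,OPT_{LP}(G)-2}{7}\ \le\ \frac87\,OPT_{LP}(G)-\frac27 .$$

*Proof.* The second inequality follows from $n\le OPT_{LP}(G)$. For a cycle, the first reads $7n\le8n-2$, which holds.

Otherwise, let $n_2$ be the number of nodes of degree 2 in $G$. The graph $(V,J)$ is a subdivision of the solution for $G'$ and contains every node of $G$, so it is feasible. Moreover $|J|=|J'|+n_2$, $|V(G')|=n-n_2$ and $|\Omega'|\le n_2$.

An optimal solution $x$ of $LP(G)$ has value 1 on each edge at a node of degree 2. Define $x'$ on $G'$ to be 1 on $\Omega'$ and equal to $x$ elsewhere. Any cut of $G'$ extends to a cut of $G$ of the same value, by placing the inner nodes of each path on the side of one of its ends. So $x'$ is feasible, and
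$$OPT_{LP}(G',\Omega')\le OPT_{LP}(G)-n_2 .$$
Theorem 2 now gives
$$
\begin{aligned}
7|J|&\le7n_2+4(n-n_2)+4\bigl(OPT_{LP}(G)-n_2\bigr)+n_2-2\\
&=4n+4\,OPT_{LP}(G)-2 . \qquad □
\end{aligned}
$$

**Corollary 1.** *Algorithm Approx 8_7 is an $\frac87$-approximation algorithm for $2EC(G)$ on subcubic bridgeless multigraphs.*

Dividing the first bound of Theorem 3 by $OPT_{LP}(G)\ge n$ gives the following.

**Corollary 2.** *Every subcubic bridgeless multigraph on $n\ge2$ nodes satisfies*
$$\frac{OPT(G)}{OPT_{LP}(G)}\le\frac87-\frac2{7n}.$$

For $n\le16$ the right side is at most $\frac98$. This proves, without a computer, the bound for small subcubic graphs that was found by enumeration in [2].

## 6. The exact integrality gap for subcubic $2EC(G)$

We finish by showing that Theorem 3 is tight. Let $z$ be a node of degree 2. We replace $z$ by one of two gadgets, attaching one of its two edges to the node $a$ and the other to the node $b$.

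- The *triangle gadget* consists of two triangles $aa_1a_2$ and $bb_1b_2$, and two paths $a_1z_1b_1$ and $a_2z_2b_2$.
- The *square gadget* is a 4-cycle $az_1bz_2$.

Replacement by the triangle gadget is the operation behind the lower bound in [2, Section 6]. Both gadgets are 2-edge-connected and supply new nodes of degree 2.

Let $G_{s,t}$ be any graph obtained from a cycle on two nodes by $s$ replacements of the first kind and $t$ of the second. It is subcubic and bridgeless, it is simple when $s+t\ge1$, and it has $n=2+7s+3t$ nodes.

**Theorem 4.** *For all $s,t\ge0$,*
$$OPT(G_{s,t})=2+8s+4t\qquad\text{and}\qquad OPT_{LP}(G_{s,t})=2+7s+4t .$$
*In particular, $7\,OPT(G_{s,t})=4n+4\,OPT_{LP}(G_{s,t})-2$.*

*Proof.* The gadgets contribute $2s$ node-disjoint triangles, and there are $2+4s+4t$ other edges. Each of these other edges is incident with a node of degree 2 when it is created. It therefore lies in a 2-edge cut, and later replacements preserve this cut. So every solution contains all these edges. Every solution also contains an edge of each triangle at each of its three nodes, and hence at least two edges of the triangle. Thus $OPT(G_{s,t})\ge2+8s+4t$.

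Define $x$ to be $\frac12$ on the triangle edges and 1 elsewhere. Then $x(E)=2+7s+4t$. To check feasibility, consider a cut that separates a node $w$ of a triangle from the other two. If $w$ is alone on its side of the cut, the cut has value 2. Otherwise, moving $w$ across removes value 1 within the triangle and adds at most 1 outside it. Repeating this, we need only consider cuts that split no triangle. Such a cut has at least two edges, each of value 1. Hence $OPT_{LP}(G_{s,t})\le2+7s+4t$.

Combining these bounds with Theorem 3,
$$
\begin{aligned}
7(2+8s+4t)&\le7\,OPT(G_{s,t})\le4n+4\,OPT_{LP}(G_{s,t})-2\\
&\le4(2+7s+3t)+4(2+7s+4t)-2=7(2+8s+4t),
\end{aligned}
$$
so equality holds throughout. □

For $t=0$ we have $n=OPT_{LP}(G_{s,0})=7s+2$ and $OPT(G_{s,0})=8s+2$. Corollary 2 is therefore attained for every $n\equiv2\pmod7$. Letting $s$ grow recovers the lower bound $\frac87$ of Boyd, Fu and Sun, and together with Corollary 2 this gives the exact value.

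**Corollary 3.** *The integrality gap of $2EC(G)$ on subcubic bridgeless multigraphs is exactly $\frac87$. The same holds for simple subcubic bridgeless graphs.*
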